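# How Many Feature Graphs Does a PageRank Mixture Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph center diversity (GCD) ranks items using a learnt convex combination of personalized PageRank matrices, one per feature graph. We ask how many graphs such a mixture really needs. We measure a mixture by the resistances it induces between items, and study how much these must be distorted when only $F$ graphs are allowed. For $N$ items, doubly stochastic features, walk probability $\alpha\in[1/2,1)$ and every $F\ge2$, the worst-case distortion is
$$\nu=\min\{N^{1/F},\ (1-\alpha)^{-1/(F+1)}\},$$
up to factors polynomial in $F$ and $\log 2\nu$. The upper bound compresses any number of features into $F$ symmetric ones with the same $\alpha$. The lower bound applies already to a mixture of $F+1$ features, and holds against sums of commute times of $F$ arbitrary Markov chains, even directed ones with hidden states. It rests on a structure theorem: if the edges of a simply connected complex on $N$ states have commute time at most 1, then the complex maps to a tree with fibers of commute diameter $O(\log N)$.

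**Categories and Subject Descriptors:** H.3 [Information storage and retrieval]; G.2.2 [Discrete mathematics]: Graph theory

**General Terms:** Theory, Algorithms

**Keywords:** graph, conductance, PageRank, commute time, distortion

## 1. INTRODUCTION

Two documents can be alike in vocabulary, topic or position. A graph-based ranker can describe each kind of likeness by its own graph, but must then combine the graphs. The way it does so determines which patterns of redundancy it can represent.

### 1.1 Prior art

Dubey, Chakrabarti and Bhattacharyya [8] introduced GCD, which treats a result list as a sparse teleport vector. Given a conductance matrix $C_f$ for each feature $f$, they consider two ways to combine features.

- *Mix the walks.* Form $C=\sum_f\lambda_fC_f$ and take its personalized PageRank (PPV) matrix $(1-\alpha)(\mathbb I-\alpha C)^{-1}$.
- *Mix the PPV matrices.* Form $M_f=(1-\alpha)(\mathbb I-\alpha C_f)^{-1}$ and use $M(\lambda)=\sum_f\lambda_fM_f$.

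They adopt the second because it makes $\lambda$ easier to train. The first always yields a single walk, however many features there are. The second is a sum of several walks, and each extra summand costs a matrix inversion. It is natural to ask what the extra summands buy.

### 1.2 Our contributions

We answer this for the resistance between two items, which measures how poorly either substitutes for the other. For doubly stochastic features, $\alpha\ge1/2$ and $F\ge2$, we determine the price of using only $F$ graphs, up to factors polynomial in $F$ and $\log2\nu$ (Theorem 1).

- **One walk supplies one dimension.** On a simply connected complex with short edges, the commute times of any Markov chain are governed by a tree, up to a logarithmic scale (Theorem 2). Reversibility is not needed, and the logarithm is optimal.
- **Each feature can matter.** Some mixtures of $F+1$ features cannot be imitated by any $F$ walks with distortion much below $\nu$.
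- **The walk probability caps the loss.** Every mixture can be compressed to $F$ features with distortion $O(F(1-\alpha)^{-1/(F+1)}\log^2\frac{2}{1-\alpha})$, regardless of the number of items.

These are worst-case results about resistances. The separation is large only when $\alpha$ is close to 1, and we do not claim that compression preserves the entropy objective of [8].

Section 3 states the main theorem. Section 4 proves the structure theorem, Section 5 the lower bound, and Section 6 the upper bound.

## 2. RELATED WORK

### 2.1 Resistance metrics

Weihrauch [19] characterizes the metrics that are exactly effective resistances. Hoskins *et al.* [11] recover a network from its resistances, and Alev *et al.* [3] decompose graphs into clusters of small resistance diameter. We know of no published bounds on approximation by sums of $F$ resistance or commute metrics.

### 2.2 Trees and low dimensions

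Paths and trees are special resistive graphs. One tree needs distortion $\Omega(N)$ for a cycle [17]. A sum of $F$ paths amounts to an embedding in $\mathbb R^F$, where the worst-case exponent is about $2/F$ [13].

Bartal, Fandina and Neiman [5], building on Mendel and Naor [14], construct Ramsey covers by $F$ ultrametrics with distortion about $N^{1/F}$, and show this is nearly optimal for such covers. Their construction supplies the $N^{1/F}$ branch of our upper bound. Their lower bound does not apply here, since its hard instance is series-parallel and it concerns only Ramsey covers by trees.

Ordinary tree covers take a minimum over trees rather than a sum. They have topological lower bounds [6], but can beat the Ramsey exponent: three trees achieve about $N^{1/4}$ [16]. Our result shows that sums cannot beat it, even when trees are replaced by arbitrary Markov chains.

### 2.3 Borrowed tools

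Proposition 2 is in the spirit of the classical length–area method. Proposition 3 uses a cycle-space argument like that of Timár [18]. Proposition 4 uses the halving argument from Gromov's tree approximation lemma [9], and the resulting tree is a layering construction as in [7]. Proposition 5 is a version of the Lebesgue–Alexandrov width argument [10]. Proposition 7 combines exponential shifts [15] with the use of local padded partitions and the local lemma [1, 5].

The main new ingredient is that voltages of an arbitrary chain can be uncrossed at a constant cost. This turns a question about walks into one about trees.

## 3. FEATURE MIXTURES AS METRICS

We use the following notation.

- $V$ is the set of $N\ge2$ items.
- $C_f(j,i)$ is the probability of walking from $i$ to $j$ under feature $f$. A feature is *balanced* if $C_f$ is doubly stochastic. Symmetric features are balanced.
- $T=1/(1-\alpha)$ is the expected time between teleports.
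- $G=T\,M(\lambda)=\sum_f\lambda_f(\mathbb I-\alpha C_f)^{-1}$, where $\lambda$ is a probability vector, and $g(x)=G_{xx}$.

### 3.1 The resistance of a mixture

If result $x$ is replaced by result $y$, the visits to $x$ drop in proportion to $G_{xx}-G_{xy}$. Adding the same quantity with the roles exchanged gives the *resistance*
$$R(x,y)=G_{xx}+G_{yy}-G_{xy}-G_{yx}.$$
It is linear in $\lambda$. We write $B(x,r)=\{y:R(x,y)\le r\}$.

For an irreducible Markov chain on a finite set $\Omega\supseteq V$, let $\operatorname{hit}(x,y)$ be the expected time to reach $y$ from $x$. A *commute metric* is any function $c\,(\operatorname{hit}(x,y)+\operatorname{hit}(y,x))$ with $c>0$.

**Proposition 1.** *Let all features be balanced.*

*(a) The resistance of one feature is a commute metric. If the feature is symmetric, it is the effective resistance in the network with conductances $\alpha C(x,y)$ between items and $1-\alpha$ from each item to a ground node.*

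*(b) For any mixture and $x\ne y$, we have $R(x,y)\ge1$ and*
$$|g(x)-g(y)|\le R(x,y)\le g(x)+g(y)\le2T.$$

*(c) For any mixture, $|B(x,g(x)/2)|\le2T/g(x)$.*

*Proof.* (a) Let $J$ be the all-ones matrix. The chain $\alpha C+(1-\alpha)J/N$ has uniform stationary distribution. Its commute times are $N(Z_{xx}+Z_{yy}-Z_{xy}-Z_{yx})$, where $Z=(\mathbb I-\alpha C+\alpha J/N)^{-1}$ is its fundamental matrix [2, Chapter 2]. On vectors with sum zero, $Z$ agrees with $(\mathbb I-\alpha C)^{-1}$, so the commute times equal $NR$. For symmetric $C$, the matrix $\mathbb I-\alpha C=\alpha(\mathbb I-C)+(1-\alpha)\mathbb I$ is the grounded Laplacian of the stated network.

(b) For one feature, $G_{xy}$ counts the expected visits to $x$ by a killed walk from $y$. Hence $0\le G_{xy}\le G_{xx}$. Applying this also to $C^\top$ gives $G_{xy},G_{yx}\le\min\{g(x),g(y)\}$. Each row of $G$ sums to $T$. These facts survive mixing and give the displayed inequalities.

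For one feature, put $b=\delta_x-\delta_y$ and $z=Gb$. Then $\|z-b\|_2=\|\alpha Cz\|_2\le\|z\|_2$, so $R(x,y)=b^\top z\ge\|b\|_2^2/2=1$. This also survives mixing.

(c) We have $R(x,y)\ge g(x)-G_{xy}$. So every $y$ in the ball has $G_{xy}\ge g(x)/2$, while the row sums to $T$. □

We use the standard principles for effective resistance [12, Chapter 2]. It is at most the energy of any unit flow from $x$ to $y$, and at least $(\varphi(x)-\varphi(y))^2$ divided by the energy of any potential $\varphi$.

### 3.2 The price of using $F$ graphs

Say that $R'$ approximates $R$ with *distortion* $D$ if $R/D\le cR'\le R$ for some $c>0$.

**Theorem 1.** *Let $F\ge2$, $\alpha\in[1/2,1)$ and $\nu=\min\{N^{1/F},T^{1/(F+1)}\}$.*

*(a) Every mixture of any number of balanced features is approximated by a mixture of $F$ symmetric features, on the same items and with the same $\alpha$, with distortion $O(F^3\nu\log^22\nu)$.*

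*(b) There is a uniform mixture of $F+1$ symmetric features that no sum of $F$ commute metrics approximates with distortion below $\Omega(\nu/(F^3\log2\nu))$.*

*The implied constants are absolute.*

By Proposition 1(a), part (b) covers every mixture of at most $F$ balanced features, with any walk probabilities. It also covers any approximation of the quadratic form of $M(\lambda)$ on vectors with sum zero by such a mixture, since that would approximate $R$.

For example, suppose $N\ge T$ and the tolerated distortion is $T^\epsilon$, where $0<\epsilon<1/3$ is fixed and $1/\epsilon$ is not an integer. For large $T$, exactly $\lfloor1/\epsilon\rfloor$ features are necessary and sufficient in the worst case.

Mixing the walks produces a single chain, which is a special case of (b) with $F=2$. The parametrization chosen in [8] for ease of training can therefore express resistances that the other one cannot approach.

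## 4. ONE WALK, ONE DIMENSION

In this section, $R$ is the commute metric, with scale $c$, of a chain $(X_t)$ on $\Omega$. Let $P(z,z')$ be its probability of moving from $z$ to $z'$, and $\pi$ its stationary distribution. Put $m_z=\pi_z/c$ and
$$\mathcal L\varphi(z)=m_z\sum_{z'}P(z,z')\,(\varphi(z')-\varphi(z)).$$
Stationarity gives $\sum_z\mathcal L\varphi(z)=0$. Throughout the section, $w=160$.

### 4.1 Voltages

A round trip from $x$ to $y$ and back visits $z$ exactly $m_zR(x,y)$ times in expectation [2, Chapter 2]. Let $\sigma$ be a stopping time no later than the first visit to $y$. Dynkin's formula gives
$$\mathbb E_x\varphi(X_\sigma)-\varphi(x)=\sum_z\gamma(z)\,\mathcal L\varphi(z),\qquad0\le\gamma(z)\le R(x,y),\tag{1}$$
where $m_z\gamma(z)$ is the expected number of visits to $z$ before time $\sigma$.

For $a\ne b$, the *voltage* with poles $a,b$ is
$$u_{ab}(z)=c\,\big(\operatorname{hit}(z,a)-\operatorname{hit}(z,b)+\operatorname{hit}(a,b)\big).$$
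It satisfies $u_{ab}(a)=0$, $u_{ab}(b)=R(a,b)$ and $u_{ba}=R(a,b)-u_{ab}$. First-step analysis and the return time formula give $\mathcal Lu_{ab}=\delta_a-\delta_b$. Stopping at $y$ in (1) then gives
$$|u_{ab}(x)-u_{ab}(y)|\le R(x,y).\tag{2}$$

Call a nonempty set $Q\subseteq\Omega$ *small* if its $R$-diameter is at most 1. Given two voltages $u,v$, the *rectangle* of $Q$ is $[\min_Qu,\max_Qu]\times[\min_Qv,\max_Qv]$.

**Proposition 2.** *Let $u=u_{ab}$ and $v=u_{a'b'}$. Let $I\subseteq[0,R(a,b)]$ and $I'\subseteq[0,R(a',b')]$ be closed intervals of length $w$. Some point of $I\times I'$ lies in the rectangle of no small set.*

*Proof.* Let $U:\Omega\to\mathbb R^2$ be $(u,v)$, translated so that $I\times I'$ becomes $[-w/2,w/2]^2$. No pole is mapped to the interior of this square.

Let $\psi(s)=s^2$ for $|s|\le w/2$, and $\psi(s)=w|s|-w^2/4$ otherwise. It is convex and differentiable, with $|\psi'|\le w$. Define
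$$\Psi(p)=\psi(p_1)+\psi(p_2),\qquad E(q,p)=\Psi(q)-\Psi(p)-\nabla\Psi(p)\cdot(q-p)\ge0,$$
$$\mu(z)=m_z\sum_{z'}P(z,z')\,E(U(z'),U(z))\ge0.$$
For every fixed $p$, expanding the definitions gives
$$\mathcal L[E(U,p)](z)=\mu(z)+\big(\nabla\Psi(U(z))-\nabla\Psi(p)\big)\cdot\mathcal LU(z).\tag{3}$$
Take $p=0$ and sum over $z$. The left side sums to zero. The last term has four contributions from the poles, each at most $w$ in absolute value. Thus
$$\sum_z\mu(z)\le4w.\tag{4}$$

Consider a small set $Q$ whose rectangle meets the inner square $[-w/2+2,\,w/2-2]^2$. Pick $x\in Q$, and let $y\in Q$ maximize $r=\|U(y)-U(x)\|_\infty$. By (2), $r\le1$. If $r=0$ the rectangle has no area, so assume $r>0$.

Let $S_Q$ be the open square with center $U(x)$ and side $2r$. Its closure contains the rectangle of $Q$. Also $S_Q\subseteq(-w/2,w/2)^2$, so $\mathcal LU(z)=0$ whenever $U(z)\in S_Q$. Since $\psi$ is convex everywhere and quadratic on $[-w/2,w/2]$, we have $E(q,U(x))\ge r^2$ for all $q\notin S_Q$.

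Start the chain at $x$ and stop when $U(X_t)$ leaves $S_Q$. This happens no later than the first visit to $y$. Apply (1) to $\varphi=E(U,U(x))$, and use (3) and $R(x,y)\le1$. We obtain
$$r^2\le\sum_{z:\,U(z)\in S_Q}\mu(z).$$

Choose disjoint squares $S_Q$ greedily, in decreasing order of size. Their closed threefold enlargements cover the closures of all the squares. By (4), these enlargements have total area at most $36\cdot4w=23040$. The inner square has area $156^2=24336$, so some point of it is uncovered. □

### 4.2 Bands can be uncrossed

Fix a connected graph $\Gamma$ on $V$ with two properties:

- every edge $xy$ has $R(x,y)\le1$;
- every cycle is a sum of triangles modulo 2.

Fix a root $o\in V$. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$.

A *region* is a nonempty set $A\subseteq V\setminus\{o\}$ such that $A$ and $V\setminus A$ both induce connected subgraphs.

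A *band* consists of a voltage $u=u_{ab}$, an interval $[p,q]\subseteq[0,R(a,b)]$, and regions $A_s$ for $s\in[p,q]$ that are nonincreasing in $s$. We require
$$u(y)\le s\le u(x)\quad\text{for every edge }xy\text{ with }x\in A_s,\ y\notin A_s.$$
Its *width* is $q-p$. Restricting a band to a closed subinterval gives a band.

**Proposition 3.** *Let $(A_s)$ and $(A'_t)$ be bands, and take a closed subinterval of length $w$ in each. There are $s$ and $t$ in these subintervals such that $A_s$ and $A'_t$ are nested or disjoint.*

*Proof.* Take $(s,t)$ from Proposition 2, and write $A=A_s$, $A'=A'_t$. Triangles are small sets, so no triangle has both an edge in $\partial A$ and an edge in $\partial A'$.

Let $Z$ consist of the edges of $\partial A$ with both ends in $A'$. A triangle that meets $\partial A$ has two edges in it, and lies wholly inside or wholly outside $A'$. So every triangle, and hence every cycle, has an even number of edges in $Z$. This means that $Z=\partial W$ for some $W\subseteq V$. Both $A$ and its complement are connected and contain no edge of $Z$. Hence $Z=\varnothing$ or $Z=\partial A$.

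If $Z=\varnothing$, the connected set $A'$ contains no edge of $\partial A$. It is then inside $A$ or disjoint from it. If $Z=\partial A$, the connected set $V\setminus A'$ contains no edge of $\partial A$. It contains $o$, so it misses $A$, and $A\subseteq A'$. □

### 4.3 A height function

A *stack* is a finite sequence of bands in which the last region of each band contains the first region of the next. Its *value* is the sum of $(\text{width}-w)$ over its bands. It *encloses* $S\subseteq V$ if its last region contains $S$. The empty stack has value 0 and encloses every set.

Let $h(S)$ be the supremum of the values of stacks enclosing $S$, and put $h(x)=h(\{x\})$. Then $h\ge0$, and enlarging $S$ cannot increase $h(S)$.

Deleting a band of width at most $w$ does not lower the value or lose an enclosed set. We may therefore start each argument with a stack whose bands are all wider than $w$. By (2), the first and last regions of such a band differ. So the stack has at most $N$ bands, and $h$ is finite.

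**Proposition 4.** *(a) For an edge $xy$, we have $h(\{x,y\})\ge h(x)-1$. In particular, $|h(x)-h(y)|\le1$.*

*(b) If $S\cap S'\ne\varnothing$, then $h(S\cup S')\ge\min\{h(S),h(S')\}-w$.*

*(c) If $S$ is the vertex set of a path from $x$ to $y$, then*
$$\max\{h(x),h(y)\}\ge h(S)+R(x,y)/2-3w-1.$$

*Proof.* (a) Take a nonempty stack enclosing $x$, whose last band has voltage $u$ and interval $[p,q]$. Suppose $y\notin A_s$ for some $s\in[p,q-1)$. Then also $y\notin A_q$, so $u(y)\le s$ and $u(x)\ge q$, contradicting (2). Cutting the band off at any such $s$ therefore encloses both vertices. Let $s$ increase to $q-1$.

(b) Take stacks enclosing $S$ and $S'$. If either is empty, there is nothing to prove. Otherwise apply Proposition 3 to the final $w$ units of their last bands. The two resulting regions contain $S$ and $S'$ respectively, so they intersect and are nested. Cut off the stack that owns the larger region at that region. It loses at most $w$ and encloses $S\cup S'$.

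(c) Write $\rho=R(x,y)$. If $\rho/2-1<w$, the claim follows from $h(x)\ge h(S)$. Otherwise, we first build a band that separates $x$ from $y$.

Let $u=u_{xy}$. For $0<s\le\rho$, let $O_s$ be the component of $x$ in the subgraph induced by $\{u<s\}$. Let $K_s$ be the component of $y$ in $\Gamma-O_s$. The sets $K_s$ are connected and nonincreasing in $s$. Their complements are connected, since every other component of $\Gamma-O_s$ is adjacent to $O_s$. Each edge of $\partial K_s$ joins a vertex of $K_s$ with $u\ge s$ to a vertex of $O_s$, where $u<s$.

Define a band on $[\rho/2,\rho-1]$ as follows.

- If $o\notin K_{\rho/2}$, use the voltage $u$ and the regions $A_s=K_s$.
- If $o\in K_{\rho/2}$, use the voltage $u_{yx}=\rho-u$ and the regions $A_s=V\setminus K_{\rho-s}$.

In both cases, all the regions contain one endpoint $e\in\{x,y\}$ and omit the other.

Now take a stack enclosing $S$. If it is empty, the new band alone proves the required bound. Otherwise apply Proposition 3 to the first $w$ units of the new band and the final $w$ units of the stack's last band, obtaining $A_s$ and $A'_t$. The region $A'_t$ contains both endpoints and $A_s$ contains exactly one, so $A_s\subseteq A'_t$.

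Cut the stack off at $t$, and append the new band restricted to $[s,\rho-1]$. Cutting loses at most $w$. The appended band adds at least $(\rho/2-1-w)-w$. The result encloses $e$, which proves the claim. □

### 4.4 The tree

**Theorem 2.** *Let $R$ be a commute metric. Let $\Gamma$ be a connected graph on $N$ of its states, such that all edges have $R\le1$ and all cycles are sums of triangles modulo 2. There is a map $\phi$ from the vertices of $\Gamma$ to the nodes of a finite tree such that:*

- *adjacent vertices go to equal or adjacent nodes;*
- *$\phi(x)=\phi(y)$ implies $R(x,y)\le\Lambda(N):=320\lceil\log_2N\rceil+966$.*

*Proof.* The nodes are the pairs $(j,K)$, where $j\ge0$ is an integer and $K$ is a component of the subgraph induced by $\{h\ge j\}$. The root is $(0,V)$, and the parent of $(j,K)$ is the node at level $j-1$ whose component contains $K$. Send $x$ to the node at level $\lfloor h(x)\rfloor$ that contains it. The first property follows from Proposition 4(a).

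Suppose distinct $x,y$ go to $(j,K)$. Join them by a simple path in $K$, with vertex set $S$. Each edge of the path, viewed as a set, has height at least $j-1$. Merge consecutive subpaths in pairs, for at most $\lceil\log_2N\rceil$ rounds. Proposition 4(b) gives
$$h(S)\ge j-1-w\lceil\log_2N\rceil.$$
Since $h(x),h(y)<j+1$, Proposition 4(c) gives $R(x,y)\le2w\lceil\log_2N\rceil+6w+6$. □

## 5. EACH FEATURE CAN MATTER

We now arrange the items on an $F$-dimensional sphere. Theorem 2 reduces $F$ walks to $F$ trees, and a product of $F$ trees must glue together distant points of this sphere.

### 5.1 A topological obstruction

Let $\Sigma$ be the boundary of the cube $[0,n]^{F+1}$, with the standard Freudenthal triangulation. Its vertex set $V_0$ consists of its integer points. Adjacent vertices differ by at most 1 in each coordinate.

**Proposition 5.** *Let $F\ge1$. Let $\phi_1,\dots,\phi_F$ map $V_0$ to finite trees, sending adjacent vertices to equal or adjacent nodes. There are simplices $\sigma,\sigma'$ in opposite facets of the cube such that, for every $f$, some vertex of $\sigma$ and some vertex of $\sigma'$ have the same image under $\phi_f$.*

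*Proof.* Each $\phi_f$ sends a simplex into one edge or node, so it extends linearly. Together the extensions give a continuous map $\Phi:\Sigma\to Y$, where $Y$ is the product of the trees.

Suppose that $\Phi$ identifies no two points on opposite facets. For each coordinate $i$, choose a Lipschitz function $\theta_i:Y\to[0,n]$ that equals 0 on the image of the facet $\{p_i=0\}$ and $n$ on the image of $\{p_i=n\}$. Then $\theta\circ\Phi$ maps every facet into itself. Straight-line interpolation shows that it is homotopic to the identity of $\Sigma$.

The space $Y$ is a finite union of cubes of dimension at most $F$. So $\theta(Y)$ has measure zero in $\mathbb R^{F+1}$, and misses an interior point of $[0,n]^{F+1}$. Radial projection from that point shows that $\theta\circ\Phi:\Sigma\to\Sigma$ factors through $Y$. But $Y$ is contractible and $\Sigma$ is not, a contradiction.

Hence two points on opposite facets have the same image. Let $\sigma,\sigma'$ be the smallest simplices containing them. In each tree, the common image is a node or an interior point of an edge. That node, or each end of that edge, is the image of a vertex of $\sigma$ and of a vertex of $\sigma'$. □

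This also shows that the logarithm in Theorem 2 is necessary. In the triangulated $n\times n$ grid with unit conductances, points on opposite sides have resistance $\Omega(\log n)$ by the Nash-Williams inequality [12]. Proposition 5 with $F=1$ puts two such points in one fiber.

### 5.2 The hard mixture

*Proof of Theorem 1(b).* Distortion is always at least 1, so we may assume $\nu\ge12$. Put $n=\lfloor\nu/3\rfloor-1\ge\nu/6$ and $N_0=|V_0|$. Since $2(F+1)\le3^F$,
$$N_0\le2(F+1)(n+1)^F\le\nu^F\le N,\qquad nN_0\le\nu^{F+1}\le T.\tag{5}$$
Identify $N_0$ of the items with $V_0$. The other items have only self-loops.

For $f=1,\dots,F+1$, split $V_0$ into slices $\{x:x_f=j\}$, of sizes $k_j$. Define $C_f(x,y)$ to be

- $1/(2k_j)$ for distinct items in slice $j$;
- $1/(4k_jk_{j+1})$ between slices $j$ and $j+1$, in both directions;
- zero for other distinct items.

The off-diagonal entries of each row sum to at most 1. Fill the diagonal to make $C_f$ symmetric and stochastic. Let $R_f$ be its resistance, and $R$ the average of the $R_f$.

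*Neighbors are close.* Within a slice, the clique alone gives $R_f\le4/\alpha$. Between adjacent slices, spread a unit flow uniformly over the first slice, send it uniformly across, and collect it in the second. The three stages have energies at most $2/\alpha$, $4/\alpha$ and $2/\alpha$. Thus $R\le16$ on every edge of $\Sigma$.

*Opposite facets are far.* Suppose $x_f=0$ and $y_f=n$. Use the potential $\varphi(z)=z_f$ on $V_0$, and zero elsewhere. By (5), its energy is at most $n/4+n^2N_0/T\le5n/4$. Hence $R_f(x,y)\ge4n/5$, and
$$R(x,y)\ge\frac{4n}{5(F+1)}.\tag{6}$$

Now suppose $R/D\le R'_1+\dots+R'_F\le R$ for commute metrics $R'_f$. Since $F\ge2$, the sphere $\Sigma$ is simply connected, so triangles generate the cycles of its edge graph. Apply Theorem 2 to each $R'_f/16$ on this graph, and then apply Proposition 5.

For any vertices $x\in\sigma$ and $y\in\sigma'$, the triangle inequality gives $R'_f(x,y)\le16(\Lambda(N_0)+2)$ for every $f$. Comparing with (6),
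$$D\ge\frac{n}{20F(F+1)(\Lambda(N_0)+2)}.$$
Finally, $n\ge\nu/6$ and $\Lambda(N_0)=O(F\log\nu)$. □

## 6. COMPRESSING A MIXTURE

Let $R$ now be the resistance of any mixture of balanced features. An *ultrametric* $\tau$ satisfies $\tau(x,z)\le\max\{\tau(x,y),\tau(y,z)\}$, and we allow it to vanish between distinct items.

For $D\ge1$, a *$D$-cover* is a list of ultrametrics $\tau_1,\dots,\tau_F$ in which every item $x$ has a *home* $f$ satisfying
$$\tau_f(x,y)\le R(x,y)\le D\max\{1,\tau_f(x,y)\}\quad\text{for all }y.\tag{7}$$
We first turn a cover into features, and then construct covers.

### 6.1 From ultrametrics to features

Two things need care. An ultrametric may greatly overestimate distances between items whose homes are elsewhere. Also, teleporting adds conductances to ground, which can shrink resistances.

**Proposition 6.** *Let $\alpha\ge1/2$. Given a $D$-cover, there are $F$ symmetric features with the same $\alpha$ whose uniform mixture approximates $R$ with distortion $48FD$.*

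*Proof.* Fix $\tau=\tau_f$. Draw it as a rooted tree with the items at height 0, in which the upward paths from $x$ and $y$ merge at height $\tau(x,y)$. Put
$$\eta(x)=\max_z\big(\tau(x,z)-R(x,z)\big)\ge0,$$
and let $\hat x$ be the point at height $\eta(x)$ above $x$. The tree distance between $\hat x$ and $\hat y$ is
$$2\max\{\tau(x,y),\eta(x),\eta(y)\}-\eta(x)-\eta(y).$$

This is at most $2R(x,y)$. If the maximum is $\tau(x,y)$, use $\eta(x),\eta(y)\ge\tau(x,y)-R(x,y)$. Otherwise, say it is $\eta(x)>\tau(x,y)$, and let $z$ attain $\eta(x)$. Then $\tau(x,z)>\tau(x,y)$, which forces $\tau(y,z)=\tau(x,z)$. Hence $\eta(x)-\eta(y)\le R(x,y)$.

Regard the tree as a network of hidden nodes, with resistance equal to length. Attach a separate node for each item $x$ to $\hat x$, by conductance $\alpha$. Eliminating the hidden nodes by a Schur complement leaves a Laplacian $L$ on $V$ with diagonal entries at most $\alpha$. So $C'_f=\mathbb I-L/\alpha$ is symmetric and stochastic.

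Since $\mathbb I-\alpha C'_f=L+(1-\alpha)\mathbb I$, the resistance $R'_f$ of this feature is the effective resistance of our network with the ground conductances added. For $x\ne y$,
$$R'_f(x,y)\le2R(x,y)+2/\alpha\le6R(x,y).$$

For the lower bound, put $\rho=R(x,y)$. By Proposition 1(b), we may assume $g(x)\ge\rho/2$. Let $f$ be the home of $x$, so that $\eta(x)=0$. If $\rho\le4D$, then $R'_f(x,y)\ge1\ge\rho/(4D)$.

Otherwise put $H=\rho/(4D)>1$. By (7), $\tau(x,y)\ge4H$. Define a potential equal to $H-s$ at height $s\le H$ above $x$. Extend it constantly along the branches leaving this path, and by zero elsewhere. Give each item $z$ the value at $\hat z$. The potential is then $H$ at $x$ and 0 at $y$.

An item $z$ with nonzero potential has $\tau(x,z)<H$, so (7) gives $R(x,z)\le\rho/4\le g(x)/2$. By Proposition 1(c), there are at most $4T/\rho$ such items. The energy is therefore at most
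$$H+\frac1T\cdot\frac{4T}\rho\cdot H^2\le2H,$$
and $R'_f(x,y)\ge H/2=\rho/(8D)$.

The average of the $R'_f$ thus lies between $R/(8FD)$ and $6R$. □

### 6.2 A cover that ignores the number of items

Proposition 1(c) says that items with large $g$ have few near neighbors. Items with small $g$ are all close to one another and can share a cluster. This lets us replace a union bound over $V$ by a local argument.

**Proposition 7.** *For $T\ge2$, there is a $D$-cover with $D=1280\,T^{1/(F+1)}\ln^2(2T)$.*

*Proof.* Put $\kappa=T^{1/(F+1)}$, $\ell=\ln(2T)$ and $\epsilon=1/(32\ell^2\kappa)$. The *scales* are the powers of two $\Delta\in[\kappa,T]$. There are at most $2\ell$ of them.

*One partition.* At scale $\Delta$, the *centers* are the items $z$ with $g(z)\ge10\Delta$. Each draws an independent exponential variable $\xi_z$ of rate $\beta=4\ell/\Delta$. An item $x$ gives center $z$ the score
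$$\min\{\xi_z,\Delta\}-R(x,z).$$
It joins the best center, with ties broken by a fixed order, provided that the best score is nonnegative. All remaining items form one *background* cluster.

A center's cluster has diameter at most $2\Delta$. The background contains no center, so its diameter is at most $20\Delta$ by Proposition 1(b).

Put $t=\epsilon\Delta$, and call $x$ *padded* if $B(x,t)$ lies in one cluster. This event depends only on the variables of the set $Z(x,\Delta)$ of centers within $2\Delta$ of $x$. If that set is empty, $x$ is padded. Otherwise $g(x)\ge8\Delta\ge8\kappa$, and Proposition 1(c) gives
$$|B(x,4\Delta)|\le|B(x,g(x)/2)|\le\frac{2T}{8\kappa}=\frac{\kappa^F}4.\tag{8}$$

*Padding probability.* The probability that some $z\in Z(x,\Delta)$ has $\xi_z>\Delta$ is at most $Te^{-4\ell}=1/(16T^3)$. For $z\in Z(x,\Delta)$, define
$$s_z=\xi_z-R(x,z),\qquad\theta_z=\max\Big\{-t,\ \max_{z'\in Z(x,\Delta)\setminus\{z\}}s_{z'}\Big\}.$$
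Moving from $x$ within $B(x,t)$ changes each score by at most $t$. So, if no variable is truncated, $x$ is padded in each of two cases: all $s_z<-t$, or some $s_z>\theta_z+2t$. In the remaining case, some $z$ has $\theta_z\le s_z\le\theta_z+2t$.

Conditioning on the other variables and using memorylessness,
$$\Pr[\theta_z\le s_z\le\theta_z+2t]\le2\beta t\,\Pr[s_z\ge\theta_z].$$
The events on the right are almost surely disjoint. So $x$ fails to be padded with probability at most $8\ell\epsilon+1/(16T^3)$. Summing over the scales, it fails at some scale with probability at most
$$16\ell^2\epsilon+\frac{\ell}{8T^3}\le\frac1\kappa.$$

*Finding homes.* Draw $F$ independent families of partitions, each with one partition per scale. Call $x$ *bad* if it fails at some scale in every family. This has probability at most $\kappa^{-F}$.

If the bad events of $x$ and $x'$ share a variable at scale $\Delta$, then $R(x,x')\le4\Delta\le g(x)/2$. By (8), each bad event of positive probability shares variables with at most $\kappa^F/4$ events, counting itself. The symmetric local lemma [4] applies when $e$ times the probability bound times this count is at most 1. Here that product is $e/4$. So there is an outcome with no bad item.

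*The ultrametrics.* Let $\tau_f(x,y)$ be $\epsilon$ times the largest scale at which family $f$ separates $x$ and $y$, or zero if there is none. This is an ultrametric. Let the home of $x$ be a family in which $x$ is padded at all scales. Padding gives $\tau_f(x,y)\le R(x,y)$.

If $R(x,y)>40\kappa$, let $\Delta$ be the largest power of two strictly below $R(x,y)/20$. Since $R\le2T$, it is a scale, and the diameter bounds show that it separates the pair. Thus $\tau_f(x,y)\ge\epsilon R(x,y)/40$. If $R(x,y)\le40\kappa$, then $R(x,y)\le40/\epsilon$. In both cases (7) holds with $D=40/\epsilon$. □

### 6.3 Completing the bound

*Proof of Theorem 1(a).* If $\nu=T^{1/(F+1)}$, combine Propositions 6 and 7 with $\ln(2T)\le(F+1)\ln2\nu$.

If $\nu=N^{1/F}$, we use the following result of Bartal, Fandina and Neiman [5, Theorem 1 and Section 1.2.1]. For any $N$-point metric $R$, there are $F$ ultrametrics $\rho_f\ge R$ such that every $x$ has an index $f$ with $\rho_f(x,y)\le D\,R(x,y)$ for all $y$, where $D=O(N^{1/F}(\log N)^{1-1/F})$. The ultrametrics $\rho_f/D$ form a $D$-cover. Apply Proposition 6 and use $\log N=F\log\nu$. □

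## 7. CONCLUSION

Mixing PPV matrices was introduced as a convenience for training, but it also changes what the model can express. Up to a logarithmic scale, one walk accounts for one dimension of a simply connected family of items, even if the walk is directed and has hidden states. For balanced features, $\alpha\ge1/2$ and $F\ge2$, this fixes the worst-case price of using $F$ graphs at $\min\{N^{1/F},(1-\alpha)^{-1/(F+1)}\}$, up to factors polynomial in $F$ and in the logarithm of this quantity. Features built from trees already attain that price.

We have not determined the exact logarithmic factors. It would also be useful to know how many features are needed to preserve the entropy of every sparse teleport, and with it the rankings that GCD returns.
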